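# EFFICIENT AVERAGING IN UNSTABLE LINEAR PROBLEMS BY A CHOICE OF GAINS ALONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Polyak–Juditsky algorithm, a Robbins–Monro recursion with nonrandom scalar gains followed by the arithmetic mean, is studied for a linear equation $Ax=b$ with additive martingale-difference noise of bounded variance. The Hurwitz condition is dropped, and the gains may have either sign. It is proved that real gains can make the mean asymptotically efficient exactly when real gains can make the noiseless recursion converge. One real sequence serves all matrices whose eigenvalues satisfy $\operatorname{Re}\lambda^2>0$, in particular all nonsingular symmetric matrices. One complex sequence serves all nonsingular matrices. If efficient real gains exist, $A$ has real eigenvalues of both signs, and the noise is white, then the least relative excess of the mean square residual among such gains has exact order $1/\ln^2t$, and the iterates themselves do not converge in mean square.

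**Key words.** stochastic approximation, averaging, indefinite systems, negative gains, Richardson iteration

**AMS subject classifications.** 62L20, 65F10, 30E10

**1. Introduction.** Averaging the trajectory of a stochastic approximation procedure was shown to be asymptotically optimal by Ruppert [11] and by Polyak and Juditsky [9]. For the equation $Ax=b$, the method needs only scalar gains and no estimate of $A$, but it is assumed that $-A$ is Hurwitz. Polyak and Juditsky concede twice that procedures which estimate the matrix [7], [10] are superior in this respect, because nonsingularity is enough for them. Later refinements, such as [4] and [1], keep the assumption. The closest result without it that we know is due to Mou et al. [6]. They obtain a mean square bound of order $1/t$ for diagonalizable matrices with $\operatorname{Re}\lambda\ge0$, but neither the optimal covariance in that case nor any result for $\operatorname{Re}\lambda<0$.

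We ask whether the restriction belongs to the algorithm or only to the usual choice of gains. The recursion and the arithmetic mean are left exactly as in [9]. For which matrices does some sequence of scalar gains give the optimal covariance?

Without noise, the recursion is Richardson's iteration, and it is classical that negative or complex parameters extend its range [2], [3]. Shugart and Altschuler [12] use such steps for noiseless min-max problems. These devices do not in themselves give efficiency. For a scalar equation with coefficient $a\ne0$, the alternating gains $g,-g$ are stable if $0<g^2a^2<2$, but the asymptotic variance of the mean is $1+4/(ga)^2$ times the optimal one.

We show that this loss can always be removed. The recursion is run for long periods with small positive gains, and it diverges exponentially in the unstable directions. Each period is followed by a much shorter list of gains that brings the trajectory back and also cancels the excursion in the sum of the iterates. The list does not depend on where the eigenvalues lie within a prescribed compact set.

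Real gains are treated in § 2, the unavoidable second-order loss in § 3, and complex gains in § 4. All proofs are collected in the Appendix.

**2. Real gains.** Let $A$ be a nonsingular real $N\times N$ matrix and $x^*=A^{-1}b$. The algorithm is

$$x_t=x_{t-1}-\gamma_ty_t,\qquad y_t=Ax_{t-1}-b+\xi_t,\qquad \bar x_t=\frac1t\sum_{i=0}^{t-1}x_i. \tag{1}$$

The point $x_0$ and the real numbers $\gamma_t$ are nonrandom. Zero and negative gains are allowed.

*Assumption 2.1.* The $\xi_t$ are martingale differences, and $\sup_tE|\xi_t|^2<\infty$.

Define the remainder $\rho_t$ by

$$\sqrt t\,(\bar x_t-x^*)=-\frac1{\sqrt t}\sum_{j=1}^tA^{-1}\xi_j+\rho_t. \tag{2}$$

We call $(\gamma_t)$ *efficient for* $A$ if $E|\rho_t|^2\to0$ for every $x_0$ and every noise satisfying Assumption 2.1.

*Commentary.* Efficiency gives the conclusions of [9, Thm. 1(a),(b)]. If $t^{-1/2}\sum_{j\le t}\xi_j$ converges in distribution to $N(0,S)$, then

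$$\sqrt t\,(\bar x_t-x^*)\xrightarrow{D}N(0,V),\qquad V=A^{-1}S(A^{-1})^T. \tag{3}$$

If $E\xi_t\xi_t^T\to S$, then $tE(\bar x_t-x^*)(\bar x_t-x^*)^T\to V$. Conversely, if (3) holds for independent standard Gaussian noise and all $x_0$, the gains are efficient (Lemma 1).

*Assumption 2.2.* The compact set $K\subset\mathbb C$ is *stabilizable*; that is, there are real numbers $g_1,\dots,g_\ell$ such that $|(1-g_1a)\cdots(1-g_\ell a)|<1$ for all $a\in K$.

*Commentary.* The spectrum of $A$ is stabilizable if and only if some real gains make the noiseless recursion converge to $x^*$ from every initial point. One small gain stabilizes a compact subset of the right half-plane. A pair $g,-g$ with $g$ small stabilizes a compact subset of $\{\operatorname{Re}a^2>0\}$. No set meeting the imaginary axis is stabilizable.

THEOREM 1. (a) *Let Assumptions* 2.1 *and* 2.2 *hold. There is a real sequence* $(\gamma_t)$, *depending only on* $K$, *such that for every* $N$ *and every* $A$ *with spectrum in* $K$,

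$$E|\rho_t|^2=O(1/\ln^2t),\qquad \bar x_t\to x^*\quad\text{a.s.}$$

(b) *If a real sequence is efficient for* $A$, *then for each eigenvalue* $\lambda$ *the product* $\prod_{j\le t}(1-\gamma_j\lambda)$ *tends to zero faster than any power of* $1/t$.

*Consequently, efficient real gains exist for* $A$ *if and only if its spectrum is stabilizable.*

The decreasing gains of [9] require no bounds on the spectrum. That feature can be retained.

THEOREM 2. *There is a single real sequence that is efficient, and gives* $\bar x_t\to x^*$ *almost surely under Assumption* 2.1, *for every matrix of any order whose eigenvalues satisfy* $\operatorname{Re}\lambda^2>0$. *If* $A$ *has an eigenvalue with* $\operatorname{Re}\lambda^2\le0$, *no real sequence is efficient for both* $A$ *and* $-A$.

Thus, when the sign of the equation is unknown, the exact condition is that $-A^2$ be Hurwitz. In particular, one fixed averaged stochastic gradient method finds the stationary point of every nondegenerate quadratic function with the optimal covariance, whether that point is a minimum, a maximum, or a saddle.

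An example shows the cancellation behind these theorems. Take an integer $n\ge2$ and $g>0$, and put $\gamma=g/(2n)$, $G=-(n-1)g$. Apply $n-1$ zero gains, then $G$, and then repeat the pair $g,\,-(1-1/n)g$ indefinitely. In a noiseless scalar problem, the pair multiplies the error by $1-2\gamma a(1-Ga)$. If this number has modulus less than one and the initial error is $1$, the sum of all the errors is

$$n+(1-Ga)\,\frac{2-ga}{2\gamma a(1-Ga)}=\frac1{\gamma a}.$$

For small $\gamma a>0$ this is the sum $\sum_k(1-\gamma a)^k$ produced by the constant gain $\gamma$, and this value is what makes averaging efficient. The gains above produce the same value for negative $a$, where that series diverges.

**3. The cost of indefiniteness.** If $-A$ is Hurwitz, a small constant gain gives $E|\rho_t|^2=O(1/t)$. The logarithmic rate in Theorem 1 is much slower, but for indefinite problems it cannot be improved, even by gains designed for one known matrix.

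*Assumption 3.1.* The matrix $A$ has real eigenvalues $\lambda_-<0<\lambda_+$.

*Assumption 3.2.* The $\xi_t$ are independent, with zero mean and identity covariance.

THEOREM 3. *Let Assumptions* 3.1 *and* 3.2 *hold, and let the gains be real.*

(a) *If the gains are efficient for* $A$, *then for all large* $t$

$$tE|A\bar x_t-b|^2\ge N+\frac1{40\ln^2t}.$$

*If the spectrum is stabilizable, the gains of Theorem* 1(a) *give* $N+O(1/\ln^2t)$.

(b) *Efficient gains do not tend to zero.*

(c) *Unless all the gains vanish,* $\liminf_tE|x_t-x^*|^2>0$.

Nonconvergence to unstable points with positive gains is well known [8]. By part (c), signed gains do not restore mean square convergence. The mean in Theorem 1 is then optimal although the trajectory stays spread out.

This also marks the limits of our results. The linearization used in [9] for nonlinear problems needs a convergent trajectory, and we make no claim for such problems or for multiplicative noise. The constructions have very large constants and rely on exact arithmetic; they are not proposed for computation.

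**4. Complex gains.** Algorithm (1) and definition (2) also make sense over $\mathbb C$. There the restriction on the spectrum disappears.

THEOREM 4. *There is a single complex sequence that is efficient, and gives* $\bar x_t\to x^*$ *almost surely under Assumption* 2.1, *for every nonsingular complex matrix of any order.*

For a real problem, keep two real trajectories $x'_t,x''_t$ with observations $y'_t,y''_t$, and update $x'+ix''$ by subtracting $\gamma_t(y'_t+iy''_t)$. This is (1) for the equation $Az=(1+i)b$. If the noises are independent and identically distributed with covariance $S$, then $(\bar x'_t+\bar x''_t)/2$ has asymptotic covariance $V/(2t)$, the optimal value for $2t$ observations. So in the linear problem, two trajectories coupled by scalars fixed in advance need only nonsingularity, as do the procedures of [7], [10].

**Appendix.** Put $\Delta_t=x_t-x^*$. A finite list of gains $w=(g_1,\dots,g_\ell)$ is called a *word*, and $ww'$ means $w$ followed by $w'$. Given $a\in\mathbb C$ and a terminal value $s_\ell=s$, define

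$$s_{j-1}=1+(1-g_ja)s_j,\qquad j=\ell,\dots,1. \tag{A1}$$

Write $T_ws=s_0=Q_w+P_ws$, where $P_w=\prod(1-g_ja)$. Then $T_{ww'}=T_wT_{w'}$. Set

$$D_w(s)=\sum_{j=1}^\ell|s_{j-1}-s_j|^2,\qquad \Pi_w=\prod_{j=1}^\ell(1+|g_ja|).$$

Since $\sum_j|g_ja|\prod_{i>j}(1+|g_ia|)\le\Pi_w$, we have

$$D_w(s)^{1/2}\le D_w(s')^{1/2}+\Pi_w|s-s'|. \tag{A2}$$

The word consisting of $n-1$ zeros followed by $g$ acts by

$$s\mapsto n+(1-ga)s. \tag{A3}$$

For the word $(\gamma_1,\dots,\gamma_t)$ with terminal value $0$, the solution of (A1) is

$$s_j=s_j^t(a)=\sum_{k=j}^{t-1}\prod_{i=j+1}^k(1-\gamma_ia).$$

Put $e_j=s_{j-1}-s_j=1-\gamma_jas_j$ and

$$J_t(a)=|s_0|^2+\sum_{j=1}^t|e_j|^2,\qquad v_t(a)=|1-\gamma_ta|^2v_{t-1}(a)+|\gamma_t|^2,\quad v_0=1.$$

Both $J_t$ and the expanded form of $v_t$ are sums of squared moduli of polynomials. Substituting $A$ and taking norms defines $J_t(A)$ and $v_t(A)$. Cauchy's formula on circles of small radius $r$ about the eigenvalues, followed by the Cauchy–Schwarz inequality, gives

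$$J_t(A)\le C_Ar^{-2N}\max\{J_t(a):\operatorname{dist}(a,\operatorname{spec}A)\le r\}, \tag{A4}$$

and likewise for $v_t$.

LEMMA 1. *The gains are efficient for* $A$ *if and only if* $J_t(A)=o(t)$. *For real gains, this is also equivalent to* (3) *for independent standard Gaussian noise and all* $x_0$. *If, in addition,* $v_t(A)=O(t^{1/4})$, *then* $\bar x_t\to x^*$ *almost surely.*

*Proof.* Solving (1) gives $\sum_{k<t}\Delta_k=s_0\Delta_0-\sum_j\gamma_js_j\xi_j$, where $s_j=s_j^t(A)$. Hence

$$\sqrt t\,\rho_t=s_0\Delta_0+A^{-1}\sum_{j=1}^te_j\xi_j. \tag{A5}$$

The terms are orthogonal, which proves the first assertion; for necessity, take white noise.

Since $\sum e_j=s_0$, for real gains under Assumption 3.2 we obtain

$$tE|A\bar x_t-b|^2=N+\frac1t\Big(|As_0\Delta_0|^2-2\operatorname{tr}s_0+\sum_j\|e_j\|_F^2\Big). \tag{A6}$$

For Gaussian vectors, (3) implies convergence of the first two moments. The means give $s_0=o(\sqrt t)$, and then (A6) gives $J_t(A)=o(t)$.

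Finally, $E|\bar x_{k^2}-x^*|^2=O(k^{-2})$ and $E|\Delta_i|^2=O(v_i(A))$. Therefore $k^{-2}\sum_{k^2\le i<(k+1)^2}|\Delta_i|$ has second moment $O(k^{-3/2})$. Both bounds are summable, and the last assertion follows. □

A word $w$ of length $\ell$ is an *$\varepsilon$-block on* $K$ if, at every $a\in K$, we have $|P_w|\le1/2$ and the fixed point $\hat s$ of $T_w$ satisfies $D_w(\hat s)\le\varepsilon\ell$.

LEMMA 2. *Let* $w_n$ *be an* $\varepsilon_n$*-block of length* $\ell_n$ *on a compact set* $K_n$. *Choose nondecreasing integers* $C_n\ge\max(2^n,\ \ell_n\max_{K_n}\Pi_{w_n})$. *Form* $(\gamma_t)$ *in stages, where stage* $n$ *consists of* $C_{n+1}^{20}$ *copies of* $w_n$. *Fix* $n_0$. *Then, uniformly for* $t$ *in a stage* $n>n_0$ *and* $a\in K_{n_0}\cap\dots\cap K_n$,

$$J_t(a)\le2\sum_{k=n_0}^n\varepsilon_kt_k+O(t^{1/4}),\qquad v_t(a)=O(t^{1/5}). \tag{A7}$$

*Here* $t_k$ *is the number of indices* $j\le t$ *in stage* $k$.

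*Proof.* Note that $t\ge C_n^{20}$ and $n\le C_n$. Run (A1) backward from time $t$. The last, possibly incomplete, copy gives values of modulus at most $C_n$ and contributes at most $4C_n^3$ to $J_t$.

For $n_0\le k\le n$ we have $|T_{w_k}s|\le C_n+|s|/2$. So the values at the ends of these copies, and the fixed points, are bounded by $2C_n$. Within a stage, each copy at least halves the distance to the fixed point. By (A2), the complete copies in stage $k$ contribute at most

$$2\varepsilon_kt_k+2\sum_{i\ge0}(4C_n^2\,2^{-i})^2\le2\varepsilon_kt_k+43C_n^4.$$

The stages before $n_0$ and the term $|s_0|^2$ add $O(C_n^2)$. The total overhead is $O(C_n^5)=O(t^{1/4})$.

Over an initial segment $u$ of a copy, $\sqrt v$ changes to at most $|P_u|\sqrt v+C_n/|a|$, and $0\notin K_{n_0}$. Thus $\sqrt v=O(C_n)$ at the ends of copies and $\sqrt v=O(C_n^2)$ between them. □

Most of a block will consist of gains of the classical type $j^{-2/3}$, taken first in decreasing and then in increasing order.

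LEMMA 3. *Let* $Z=\{|\operatorname{Re}a|\ge\delta,\ |a|\le M\}$, *where* $0<\delta\le M$. *Fix* $h\ge M^2/\delta$ *and* $0<\eta\le\delta/4$. *Put* $L=n^3$ *and*

$$h_j=h+\eta\min(j,L-j)^{2/3},\qquad u_n=(1/h_1,\dots,1/h_L).$$

*For this word,* (A1) *has a solution* $f_j=h_j(1-e_j)/a$, $0\le j\le L$, *in which* $e_j$ *is a real rational function on each half of* $Z$. *Uniformly on* $Z$,

$$|e_j|\le4\eta/\delta,\qquad D_{u_n}(f_L)=O(n),\qquad \Pi_{u_n}\le e^{O(n)}.$$

*Proof.* Equation (A1) reads $f_{j-1}-f_j=e_j$, or

$$h_{j-1}e_{j-1}=(h_j-a)e_j+h_{j-1}-h_j.$$

Put $d_j=|h_j-h_{j-1}|\le\eta$. Both $\sum d_j^2$ and $\sum1/h_j$ are $O(L^{1/3})=O(n)$. The second estimate bounds $\Pi_{u_n}$.

For $\operatorname{Re}a\ge\delta$, set $e_L=0$ and solve backward. Since $|h_j-a|\le h_j-\delta/2$,

$$h_{j-1}|e_{j-1}|\le(h_j-\delta/2)|e_j|+d_j.$$

For $\operatorname{Re}a\le-\delta$, set $e_0=0$ and solve forward. Then

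$$(h_j+\delta)|e_j|\le h_{j-1}|e_{j-1}|+d_j.$$

In each case, induction gives $|e_j|\le4\eta/\delta$. Multiply the two inequalities by $|e_{j-1}|$ and $|e_j|$, respectively, and use $2xy\le x^2+y^2$ and $d_j\le\delta/4$. The results are

$$\Big(\frac{h_{j-1}}2+\frac\delta8\Big)|e_{j-1}|^2\le\frac{h_j}2|e_j|^2+d_j|e_{j-1}|,\qquad \Big(\frac{h_j}2+\frac\delta8\Big)|e_j|^2\le\frac{h_{j-1}}2|e_{j-1}|^2+d_j|e_j|.$$

Summation and the Cauchy–Schwarz inequality give $\sum|e_j|^2\le(8/\delta)^2\sum d_j^2$ in both cases. □

In the left half-plane this solution is unstable. The word that follows $u_n$ must therefore supply the value $f_L$ with exponential accuracy.

For a bounded open set $\Omega$, let $H$ be the space of bounded holomorphic functions on $\Omega$ with the supremum norm. For real gains, $\Omega$ is symmetric about the real axis and $H$ is restricted to *real* functions, those with $f(\bar a)=\overline{f(a)}$. We say that $K$ *admits correction* if there are data $Z,h,\eta$ as in Lemma 3, a set $\Omega$ with $K\subset\Omega\subset Z$, a bounded set $\mathcal B\subset H$, and a family $\mathcal U$ of words with bounded lengths and gains, such that the following hold.

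(C1) Every $s\in\mathcal B$ equals $T_us'$ for some $s'\in\mathcal B$ and $u\in\mathcal U$ with $|P_u|\le1/2$ on $K$.

(C2) For every $n$, the function $f_L$ equals $T_us'$ for some $s'\in\mathcal B$ and $u\in\mathcal U$.

LEMMA 4. *If* $K$ *admits correction, there are* $O(n^{-2})$*-blocks* $w_n$ *on* $K$ *with* $\ell_n\max_K\Pi_{w_n}\le e^{O(n)}$.

*Proof.* Apply (C2) once and (C1) $m$ times. This gives $f_L=T_{u'}s'$, where $s'\in\mathcal B$, the word $u'$ joins $m+1$ members of $\mathcal U$, and $|P_{u'}|=O(2^{-m})$ on $K$. Take $m$ to be a sufficiently large fixed multiple of $n$, so that $\Pi_{u_n}|P_{u'}|\le1/2$ on $K$. Put $w_n=u_nu'$.

Since $T_{w_n}s'=f_0$, the difference $\hat s-s'=(f_0-s')/(1-P_{w_n})$ is bounded on $K$, uniformly in $n$. When (A1) is started from $\hat s$, its values at the joints of $u'$ therefore differ by $O(1)$ from elements of $\mathcal B$. Hence $D_{u'}(\hat s)=O(n)$. Also $T_{u'}\hat s-f_L=P_{u'}(\hat s-s')$, so (A2) and Lemma 3 give $D_{u_n}(T_{u'}\hat s)=O(n)$. Finally, $n^3\le\ell_n=O(n^3)$ and $\Pi_{u'}\le e^{O(n)}$. □

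Two facts from function theory are used to verify (C1). The first is a form of the classical expansion in a lemniscate [13].

LEMMA 5. *Let* $P$ *be a nonconstant polynomial, and let* $\Omega$ *be a union of components of* $\{|P|<2\}$. *For some integer* $q\ge1$, *every* $r\in H$ *can be written as* $r=p+P^qr'$, *where* $r'\in H$ *and* $\|r'\|\le\|r\|/4$. *Here* $p$ *is a polynomial of degree less than* $q\deg P$ *with coefficients* $O(\|r\|)$. *It is real if* $P$ *and* $r$ *are real.*

*Proof.* Choose $\theta\in(1,2)$ so that $\Gamma=\{x\in\Omega:|P(x)|=\theta\}$ is smooth, and put

$$p(a)=\frac1{2\pi i}\int_\Gamma\frac{P(x)^q-P(a)^q}{x-a}\,\frac{r(x)}{P(x)^q}\,dx.$$

By Cauchy's formula, $r'=(r-p)/P^q$ is holomorphic inside $\Gamma$, and hence in $\Omega$. The first quotient in the integral is $O(q2^q)$ for $a\in\Omega$. Since $|P|=2$ on $\partial\Omega$, the maximum principle gives $\|r'\|\le(2^{-q}+O(q\theta^{-q}))\|r\|$. Take $q$ large. □

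LEMMA 6. *Let* $g\ne0$ *and* $z=1/g\notin\partial\Omega$. *Let* $y_m$ *be bounded in* $H$, *and let* $\varphi_m-(1-ga)y_m\to0$ *in* $H$. *If* $z\in\Omega$, *assume that no subsequence of* $y_m$ *tends to zero identically near* $z$. *Then, for large* $m$,

$$\varphi_m=(1-g_ma)\tilde y_m,\qquad g_m\to g,\qquad \tilde y_m-y_m\to0\ \text{ uniformly on }\Omega,$$

*with* $\tilde y_m$ *holomorphic. For real data,* $g_m$ *can be taken real, provided that* $\liminf|y_m(z)|>0$ *when* $z\in\Omega$.

*Proof.* If $z\notin\overline\Omega$, take $g_m=g$. Otherwise the theorems of Montel and Hurwitz give zeros $z_m\to z$ of $\varphi_m$; put $g_m=1/z_m$. The difference $\tilde y_m-y_m$ tends to zero uniformly outside a small disc about $z$, and inside it by the maximum principle. Under the last proviso, the zero near $z$ is unique, so it is real. □

Since the sequences in Lemma 6 are arbitrary, its conclusion is uniform over families satisfying the hypotheses.

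*Proof of Theorem* 1. Replace $K$ by a compact neighborhood that is still stabilizable.

*Part* 1. There are nonzero real $g_1,\dots,g_\ell$, positive $\nu_1,\dots,\nu_\ell$, a positive integer $B$, and real functions $\sigma_k=c_k/a+1/a^2$ with $c_0=c_\ell=-B$ such that

$$\sigma_{k-1}=\nu_k+(1-g_ka)\sigma_k,\qquad \sigma_k(1/g_k)>0. \tag{A8}$$

Moreover, $P=\prod(1-g_ka)$ satisfies $|P|\le1/4$ on $K$, and $K$ lies in a symmetric union $\Omega$ of components of $\{|P|<2\}$ whose closure misses the imaginary axis.

*Proof.* Let $P^\circ$ be the product in Assumption 2.2, and take $j$ copies of its nonzero gains. Let $\tau_+$ be the sum of the positive ones and $-\tau_-$ the sum of the negative ones. Both are $O(j)$. Put $B=j^2$, so that $B>\tau_-$ for large $j$, and form the word

$$2B,\quad\text{the positive gains},\quad-(2B+\tau_+-\tau_-),\quad\text{the negative gains}.$$

Set $c_0=-B$ and $c_k=c_{k-1}+g_k$. Then $c_\ell=-B$, and each $c_k$ has the sign of $g_k$. With $\nu_k=g_kc_k>0$, the identity in (A8) follows by multiplication, and $\sigma_k(1/g_k)=\nu_k+g_k^2$.

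We have

$$P=(1-2Ba)\big(1+(2B+\tau_+-\tau_-)a\big)(P^\circ)^j.$$

On $K$, this tends to zero uniformly as $j\to\infty$. On the circle $|a|=1/j$, and on the imaginary axis outside it, the first two factors have moduli at least $2j-O(1)$, while $|P^\circ|^j$ is bounded away from zero. So $|P|>2$ there for large $j$. Fix a large $j$ and put $\Omega=\{|a|>1/j,\ |P|<2\}$. □

*Part* 2. The set $K$ admits correction with real gains.

*Proof.* Choose $Z\supset\Omega$. Take $q$ from Lemma 5 and repeat the cycle (A8) $q$ times. Let $\ell$ now denote the total length, and put $\sigma=\sigma_0=\sigma_\ell$. For $r\in H$ with $\|r\|\le\varepsilon$, Lemma 5 gives

$$r=\sum_{k=1}^\ell\beta_k\prod_{i<k}(1-g_ia)+P^qr',\qquad \beta_k=O(\varepsilon),\qquad\|r'\|\le\varepsilon/4,$$

with real $\beta_k$. Indeed, the products form a basis of the polynomials of degree less than $\ell$. Define

$$y_\ell=\sigma+r',\qquad y_{k-1}=\nu_k+\beta_k+(1-g_ka)y_k.$$

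Then $y_0=\sigma+r$ and $y_k=\sigma_k+O(\varepsilon)$. By (A8), we can fix $\varepsilon$ so small that all $\nu_k+\beta_k$, and all $y_k(1/g_k)$ with $1/g_k\in\Omega$, exceed a positive constant.

To use (A3), we must make the weights integral. For a large integer $R$, put $n_k=\lceil R(\nu_k+\beta_k)\rceil$. Start from $\tilde y_0=y_0$ and apply Lemma 6 successively to $\tilde y_{k-1}-n_k/R$, $k=1,\dots,\ell$. We get real $\tilde g_k$ and $\tilde y_k\in H$ such that

$$R\tilde y_{k-1}=n_k+(1-\tilde g_ka)R\tilde y_k,$$

where $\tilde g_k\to g_k$ and $\|\tilde y_k-y_k\|\to0$ as $R\to\infty$, uniformly in $r$. Fix $R$ so large that $\|\tilde y_\ell-\sigma\|\le\varepsilon$ and $|\prod(1-\tilde g_ka)|\le1/2$ on $K$. Insert $n_k-1$ zeros before each $\tilde g_k$. The resulting words have bounded lengths and gains, and they establish (C1) for

$$\mathcal B=\{R(\sigma+r):\|r\|\le\varepsilon\}.$$

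For (C2), take a large integer $G$ and put $h=RG$. Let $u$ consist of $RBG-1$ zeros followed by $-G$. Since $\sigma=-B/a+1/a^2$, we have $f_L=T_us'$ with

$$s'=\frac{f_L-RBG}{1+Ga}=R\Big(\sigma-\frac{e_L}{a^2}\Big)\frac{Ga}{1+Ga}.$$

Because $|e_L|\le4\eta/\delta$, this function is in $\mathcal B$ for all $n$, once $G$ is large and $\eta$ is small. □

*Part* 3. Assertion (a) holds.

*Proof.* Apply Lemma 2 to the blocks of Lemma 4, with $K_n=K$ and $C_n=\kappa^n$ for a large integer $\kappa$. In stage $n\ge2$ we have $\kappa^{20n}\le t\le2\kappa^{21(n+1)}$. The stages $k\le n/2$ have total length $O(t^{21/40})$. In the others, $\varepsilon_k=O(n^{-2})=O(1/\ln^2t)$. By (A7) and (A4), $J_t(A)=O(t/\ln^2t)$ and $v_t(A)=O(t^{1/5})$. Now use (A5) and Lemma 1. □

*Part* 4. If real gains are efficient for $A$, then at each eigenvalue $\lambda$

$$\max_{0\le j\le t}v_j\,|s_j^t|^2=o(t). \tag{A9}$$

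*Proof.* Let $\zeta_0,\zeta_1,\dots$ be orthonormal random variables. Put $z_0=\zeta_0$ and $z_k=(1-\gamma_k\lambda)z_{k-1}-\gamma_k\zeta_k$, so that $E|z_k|^2=v_k$. Define

$$Y_t=\sum_{k<t}z_k+\lambda^{-1}\sum_{k=1}^t\zeta_k.$$

The computation in (A5) gives $E|Y_t|^2=O(J_t(\lambda))$, and $J_t(\lambda)\le J_t(A)=o(t)$. The difference $Y_t-Y_j$ is $s_j^tz_j$ plus a linear combination of $\zeta_{j+1},\dots,\zeta_t$. Therefore

$$v_j|s_j^t|^2\le E|Y_t-Y_j|^2\le4\max_{k\le t}E|Y_k|^2=o(t).\qquad\square$$

*Part* 5. Assertion (b) holds.

*Proof.* Since $J_{2t}(\lambda)=o(t)$,

$$\sum_{j=t+1}^{2t}\gamma_j\lambda s_j^{2t}=\sum_{j=t+1}^{2t}(1-e_j)=t+o(t).$$

By (A9), $\sum_{j=t+1}^{2t}v_j|s_j^{2t}|^2=o(t^2)$. All $v_j$ are positive, so the Cauchy–Schwarz inequality gives $\sum_{j=t+1}^{2t}\gamma_j^2/v_j\to\infty$. Hence $(\ln t)^{-1}\sum_{j\le t}\gamma_j^2/v_j\to\infty$. On the other hand,

$$\prod_{j\le t}|1-\gamma_j\lambda|^2=\prod_{j\le t}\frac{v_j-\gamma_j^2}{v_{j-1}}\le v_t\exp\Big(-\sum_{j\le t}\frac{\gamma_j^2}{v_j}\Big).$$

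Since $s_t^{t+1}=1$, (A9) gives $v_t=o(t)$. This proves (b). In particular, a long initial segment of $(\gamma_t)$ stabilizes the spectrum. □

*Proof of Theorem* 2. The sets $K_n=\{\operatorname{Re}a^2\ge1/n,\ |a|\le n\}$ are stabilizable, because

$$|1-g^2a^2|^2=1-2g^2\operatorname{Re}a^2+g^4|a|^4.$$

By Part 2 above and Lemma 4, each $K_n$ carries a $2^{-n}$-block. Combine these blocks by Lemma 2. A fixed neighborhood of the spectrum lies in all $K_n$ with $n$ large, and $\sum2^{-k}t_k=o(t)$. So (A4) and Lemma 1 apply.

If $\operatorname{Re}\lambda^2\le0$, the same identity gives $|1-\gamma\lambda|\,|1+\gamma\lambda|\ge1$ for all real $\gamma$. The products in Theorem 1(b) cannot then tend to zero at both $\lambda$ and $-\lambda$. □

*Proof of Theorem* 3.

*Part* 1. Assertions (a) and (b) hold.

*Proof.* Fix a large $t$. Call $j\in\{1,\dots,t\}$ *regular* if $|e_j(\lambda_\pm)|\le1/2$ for both signs. By Lemma 1, all but $o(t)$ indices are regular. At a regular index, both numbers $\gamma_j\lambda_\pm s_j(\lambda_\pm)$ are positive, so one of $s_j(\lambda_\pm)$ is negative. This requires $1-\gamma_k\lambda_\pm<0$ for some $k>j$ and one of the signs. There are regular indices beyond $t/2$, which proves (b).

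Choose $\lambda\in\{\lambda_-,\lambda_+\}$ for which the set $F$ of regular indices with $s_j(\lambda)<0$ has at least $t/3$ elements. Split $\{j:s_j(\lambda)<1/2\}$ into maximal intervals, and consider an interval $I$ that meets $F$. Let $i$ be the first element of $I\cap F$, and put

$$m=|I\cap F|,\qquad W=\max_{j\in I}(1/2-s_j)\ge1/2.$$

Since $s_{t-1}=1$, the interval is followed by an index $k<t$ with $s_k\ge1/2$. By the Cauchy–Schwarz inequality,

$$\sum_{j\in I}e_{j+1}^2\ge W^2/|I|. \tag{A10}$$

None of $s_i,\dots,s_{k-1}$ vanishes, since $s_i<0$ and $s_j=0$ implies $s_{j-1}=1$. Multiplying the equations $(1-\gamma_j\lambda)s_j=s_{j-1}-1$, we obtain

$$|\gamma_is_i|\prod_{j=i}^{k-1}\Big|1-\frac1{s_j}\Big|=|\gamma_is_k|\prod_{j=i+1}^k|1-\gamma_j\lambda|\le\sqrt{v_k}\,|s_k|.$$

Regularity gives $|\gamma_is_i|\ge1/(2|\lambda|)$. Every factor $|1-1/s_j|$ is at least one, and it is at least $1+1/W$ when $j\in F$. By (A9), $(1+1/W)^m\le t$ for large $t$. As $\ln(1+1/W)\ge1/(2W)$, it follows that $W\ge m/(2\ln t)$. Summing (A10) over the intervals gives

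$$\sum_je_j(\lambda)^2\ge\frac1{4\ln^2t}\sum_I\frac{m^2}{|I|}\ge\frac{(\sum_Im)^2}{4t\ln^2t}\ge\frac t{36\ln^2t}.$$

Now $\|e_j(A)\|_F\ge|e_j(\lambda)|$ and $\operatorname{tr}s_0=o(\sqrt t)$, so (A6) gives the lower bound. The upper bound follows from (A6) and the estimate $J_t(A)=O(t/\ln^2t)$ proved for Theorem 1. □

*Part* 2. Assertion (c) holds.

*Proof.* Let $U_t^\pm$ be the variance of the projection of $x_t$ on a unit left eigenvector for $\lambda_\pm$. Then $U_t^\pm=(1-\gamma_t\lambda_\pm)^2U_{t-1}^\pm+\gamma_t^2$. Choose $\theta\in(0,1)$ with $\theta\lambda_++(1-\theta)\lambda_-=0$. The function

$$|1-\gamma\lambda_+|^{2\theta}\,|1-\gamma\lambda_-|^{2(1-\theta)}$$

is nonnegative and equals $1+O(\gamma^2)$ near zero. It is therefore at least $(1-\kappa\gamma^2)_+$ for some $\kappa>0$ and all $\gamma$. By Hölder's inequality, $U_t=(U_t^+)^\theta(U_t^-)^{1-\theta}$ satisfies

$$U_t\ge(1-\kappa\gamma_t^2)_+U_{t-1}+\gamma_t^2\ge\min(U_{t-1},1/\kappa).$$

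After the first nonzero gain, $U_t$ is bounded away from zero. □

*Proof of Theorem* 4. We use Runge's theorem [13]: a function holomorphic near a compact set with connected complement is a uniform limit of polynomials on that set. Note also that every polynomial with value $1$ at zero equals $P_u$ for a complex word $u$.

*Part* 1. Every compact set $K$ that misses the imaginary axis admits correction with complex gains.

*Proof.* Cover $K$ by two open discs $D_\pm$ with closures in the two open half-planes. Let $z_\pm$ be their centers. Choose $r_\pm$ smaller than their radii so that the open discs with these centers and radii $r_\pm$ still cover $K$. For large $j$, approximate $((a-z_\pm)/r_\pm)^j$ on $\overline D_\pm$ and the value $1$ at zero. This gives a polynomial $P$ with $P(0)=1$, $|P|\le1/4$ on $K$, and $|P|>2$ on $\partial D_\pm$. Put $\Omega=\{a\in D_+\cup D_-:|P|<2\}$, and fix $Z\supset\Omega$, $h$, and $\eta$ as in Lemma 3.

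By Lemma 5, after $P^q$ is added to the polynomial part, every $y\in H$ with $\|y\|\le2$ has the form

$$y=p-P^q(1-r'),\qquad\|r'\|\le1/2.$$

Here $p$ ranges over a bounded set of polynomials of bounded degree. Given a small $\varepsilon$, choose an integer $\Lambda$ with $|p|\le\varepsilon\Lambda$ on the discs for all these $p$. By Runge's theorem and compactness, there is a finite set of words that contains, for each $p$, a word $u$ with

$$|P_u+1-p/\Lambda|\le\varepsilon/\Lambda\quad\text{on }\overline D_\pm.$$

Let $u'$ be $u$ with $\Lambda R$ zeros added at each end, where $R$ is a large integer. Then

$$T_{u'}s=\Lambda R(1+P_u)+Q_u+P_us,\qquad P_u=-1+O(\varepsilon).$$

Thus $Ry=T_{u'}(R\tilde y_0)$, where $\tilde y_0=P^q(1-r')+O(\varepsilon)$ uniformly in $y$, provided that $R\ge R(\varepsilon)$.

Write $P^q=\prod_{k=1}^\ell(1-g_ka)$. Since $|1-r'|\ge1/2$, Lemma 6 applies successively to $\tilde y_{k-1}-1/R$ and gives

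$$R\tilde y_{k-1}=1+(1-\tilde g_ka)R\tilde y_k,\qquad \tilde g_k=g_k+o(1),\qquad \tilde y_k=(1-r')\prod_{i>k}(1-g_ia)+o(1).$$

The terms $o(1)$ are uniform as $\varepsilon\to0$ and $R\to\infty$ with $R\ge R(\varepsilon)$. For small $\varepsilon$ and large $R$, we have $\|\tilde y_\ell\|\le2$, and the word $u'(\tilde g_1,\dots,\tilde g_\ell)$ has product of modulus at most $1/2$ on $K$. This is (C1) with $\mathcal B=\{\|s\|\le2R\}$. For large $R$ all the $f_L$ belong to $\mathcal B$, so the empty word gives (C2). □

*Part* 2. One sequence serves all nonsingular matrices.

*Proof.* We let the excluded line move, as in the classical construction of polynomials with a discontinuous pointwise limit [5]. Put

$$K_n=\{a:|\operatorname{Re}(e^{i/n}a)|\ge n^{-2},\ |a|\le n\}.$$

By Part 1 and Lemma 4, followed by multiplication of the gains by $e^{i/n}$, there is a $2^{-n}$-block on $K_n$. Apply Lemma 2 with $C_{n+1}\ge C_n^2$.

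For each $\lambda\ne0$, there is $c>0$ such that $|\operatorname{Re}(e^{i/k}\lambda)|\ge c/k$ for all large $k$. Hence, for a suitable $n_0$, the $n^{-2}$-neighborhood of the spectrum of $A$ lies in $K_k$ whenever $n_0\le k\le n$. If $t$ is in stage $n$, the stages up to $n-2$ have total length at most $nC_{n-1}^{21}\le C_n^{11}\le t^{11/20}$. By (A7) and (A4),

$$J_t(A)=O\big(n^{4N}(2^{-n}t+t^{11/20})\big),\qquad v_t(A)=O(n^{4N}t^{1/5}).$$

Since $n\to\infty$ and $n=O(\ln t)$, Lemma 1 completes the proof. □
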